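# When Bias Is Unavoidable: Prejudice and Gradient Stability at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In infinitely wide networks, initializations with stable gradients are deeply prejudiced: they assign almost every input to the same class. We determine how far this principle extends to finite width. We consider normalized networks with independent isotropic layers, for any width $N\ge3$ and any data distribution. If a gradient moment of some order $p>0$ stays bounded with depth, the network is deeply prejudiced unless its layers are odd maps. For $p\ge1$, only linear networks escape. With Gaussian weights, every network that escapes amplifies mean-square gradients by at least $e^{L/N}$ over $L$ layers. Both the threshold $p=1$ and the constant in this exponent are optimal. For each $p<1$, we exhibit a Tanh network that is exactly neutral, has exactly stable $p$-th gradient moments, and retains class information at all depths. We prove that a neutral phase without gradient explosion also exists in the ordinary, unnormalized Tanh network.

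## 1 Introduction

Mean-field (MF) theory divides random networks into an ordered phase with vanishing gradients and a chaotic phase with exploding ones. It recommends initializing on their boundary, the *edge of chaos* (EOC) (Poole et al., 2016; Schoenholz et al., 2017). A separate line of work found that untrained networks can favour one class, an effect called *initial guessing bias* (IGB), and that antisymmetric activations avoid it (Francazi et al., 2024). Bassi et al. (2025) connected the two descriptions. They concluded that the best initialization for training is deeply prejudiced, and their classification of phases places neutrality inside the chaotic phase.

That conclusion takes the width to infinity before the depth. At finite width, gradients fluctuate strongly once the depth is comparable to the width (Hanin and Nica, 2020), and each moment has its own stability threshold. Using a $1/N$ expansion and simulations, Caesar (2026) found that the typical and mean-square thresholds of Tanh networks lie on opposite sides of the MF line. Which notions of stability still force prejudice, and for which architectures?

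The closest mathematical results concern synchronization of random maps. A negative Lyapunov exponent produces finitely many clusters (Le Jan, 1987). There is a single cluster if one also assumes that any two points can be brought close together (Baxendale, 1991;  Newman, 2018). More is known on the circle (Antonov, 1984) and for isotropic Brownian flows on spheres (Raimond, 1999). The extra assumption can be examined directly for Gaussian weights. It is not evident for orthogonal weights and a general activation, where the whole layer law has compact support. We dispense with it and identify its only obstruction.

**Main Contributions**

- We prove that **odd symmetry is the only way to combine stable gradient moments with the absence of deep prejudice**, at every width $N\ge3$ (Thms. 3.1 and 4.1).
- We prove **lower bounds on the gradients of every network that avoids deep prejudice**. The first moment explodes unless the network is linear. With Gaussian weights, the second moment is at least $e^{L/N}$ (Thm. 4.1).
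- We construct a **neutral edge of chaos**, which shows that both bounds are optimal, and we locate the corresponding phase of the ordinary Tanh network (Thm. 5.1).
- We show that these neutral networks **retain class information at arbitrary depth**, whereas the prejudiced ones lose it (Prop. 6.1).

**Practical Consequences**

- Tuning mean-square gradients to be stable necessarily produces deep prejudice in the nonlinear networks considered here. Neither orthogonal weights nor multi-node activations prevent it.
- Tuning typical gradients to be stable need not produce any prejudice.

## 2 Background

### 2.1 Setup

Let $S$ be the unit sphere of $\mathbb R^N$, with $N\ge3$, and let $\angle(x,x')\in[0,\pi]$ denote the angle between two points. A *layer* is a random map $F:S\to S$ that is almost surely Lipschitz, with a possibly random constant. The network is
$$y^{(L)}=F_L\circ\dots\circ F_1,$$
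where the $F_l$ are independent copies of $F$. Its output is $f(x)=g\cdot y^{(L)}(x)$, with $g$ an independent standard Gaussian vector. The sign of $f$ is the predicted class.

**Definition 2.1 (Types of layers).** A layer is

- *isotropic* if the law of $\angle(F(x),F(x'))$ depends only on $\angle(x,x')$;
- *odd* if almost surely $F(-x)=-F(x)$ for all $x$;
- *linear* if almost surely $F(x)=Bx/|Bx|$ for some invertible matrix $B$;
- *Gaussian* if $F(x)=\Phi(Wx)$, where $W$ is an $N\times N$ standard Gaussian matrix, and $\Phi:\mathbb R^N\to S$ is independent of $W$ and locally Lipschitz outside a finite set.

Isotropic layers include $\phi(Wx+b)/|\phi(Wx+b)|$ with Gaussian or Haar orthogonal weights, independent biases, and any Lipschitz single-node or multi-node activation $\phi$, provided the denominator does not vanish. Normalized residual blocks with such weights are also isotropic. For bias-free leaky ReLU networks, the normalization changes no prediction.

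### 2.2 Order/chaos transition: one threshold for each moment

Let $(x,v)$ be a uniformly random orthonormal pair. The *stretch* of a layer is $A=|DF(x)v|$. We write
$$M_p=\mathbb E A^p,\qquad \lambda=\mathbb E\log A\in[-\infty,\infty),$$
and **assume throughout that $M_1<\infty$**.

For isotropic layers, the angle $\theta_l$ between the images of two inputs is a Markov chain. As $\theta_0\to0$, the ratios $\theta_{l+1}/\theta_l$ become independent copies of $A$. The Jacobian $J^{(L)}$ of the network therefore satisfies
$$\mathbb E|J^{(L)}v|^p=M_p^{\,L}.$$
The backpropagated gradient $J^{(L)\top}g$ has the same $p$-th moment up to factors independent of $L$, because both moments are comparable to $\mathbb E\|J^{(L)}\|^p$.

Thus $M_2=1$ is the finite-width form of the MF criterion, while $\lambda=0$ is the criterion for typical gradients. By Jensen's inequality, the condition $M_p\le1$ weakens as $p$ decreases. It implies $\lambda<0$ unless $A=1$ almost surely.

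### 2.3 Initial guessing bias: neutrality and prejudice

Fix a data distribution on $S$, and write $\langle\cdot\rangle$ for the average over it. Following Bassi et al. (2025), we measure bias by the drift ratio and the class fraction,
$$\gamma^{(L)}=\frac{\mathbb E\langle f\rangle^2}{\mathbb E[\langle f^2\rangle-\langle f\rangle^2]},\qquad G_0=\langle\mathbf 1_{f>0}\rangle.$$
Starting the angle chain from two independent data points gives, at any width,
$$1+\gamma^{(L)}=\frac1{1-\mathbb E\cos\theta_L},\qquad \mathbb E[G_0(1-G_0)]=\frac{\mathbb E\theta_L}{2\pi}.\tag{1}$$

*Deep prejudice* means $\gamma^{(L)}\to\infty$, or equivalently $\mathbb E\theta_L\to0$. A network is *exactly neutral* if $\gamma^{(L)}=0$ and $G_0=1/2$ almost surely at every depth. Odd networks are exactly neutral on data symmetric under $x\mapsto-x$, including normalized Gaussian data.

## 3 Stable gradients force prejudice or symmetry

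**Theorem 3.1 (Dichotomy).** *Let $F$ be isotropic, with $\lambda<0$.*

*(i) If $F$ is not odd, there are $C,\kappa>0$ such that $\mathbb E\theta_L\le Ce^{-\kappa L}$ for every pair of inputs. For every data distribution,*
$$1+\gamma^{(L)}\ge e^{\kappa L}/C,\qquad \min(G_0,1-G_0)\to0\ \text{ almost surely}.$$

*(ii) If $F$ is odd, then for every pair of inputs $\theta_L$ converges almost surely to $0$ or to $\pi$.*

The proof is in App. A. The hypothesis concerns only infinitesimally close inputs, so it might seem to allow three or more separated clusters. We show that the clusters would give an exact partition of unity on the sphere by finitely many translates of one function. Spherical harmonics then exclude everything except one cluster or two antipodal clusters.

**Width three is necessary.** On the circle, rotate by a uniform angle and then apply $s\mapsto s+\frac16\sin3s$. This isotropic layer is not odd, and it has $M_1=1$ and $\lambda<0$. It commutes with rotation by $2\pi/3$, so $\gamma^{(L)}=0$ on uniform data at every depth.

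## 4 The cost of avoiding prejudice

**Theorem 4.1 (Gradient lower bounds).** *Let $F$ be isotropic. Suppose that the network is not deeply prejudiced on some data distribution.*

*(a) If $F$ is not odd, then $M_p>1$ for every $p>0$.*

*(b) If $F$ is not linear, then $M_p>1$ for every $p\ge1$.*

*(c) If $F$ is Gaussian, then $M_2\ge e^{1/N}$, so that $\mathbb E|J^{(L)}v|^2\ge e^{L/N}$.*

The proof is in App. B. The case $p=2$ of (b) is the conclusion of Bassi et al. (2025) that stable gradients entail deep prejudice, now without any MF approximation. Part (b) needs only the first moment, which governs the expected length of curves, a quantity studied for ReLU networks by Hanin et al. (2022).

## 5 A neutral edge of chaos

We now show that (b) and (c) cannot be improved. Fix $t>0$, and let $W$ be standard Gaussian. We consider two Tanh networks without biases:
$$\text{normalized:}\quad F(y)=\frac{\tanh(\sqrt q\,Wy)}{|\tanh(\sqrt q\,Wy)|},\qquad q=\sqrt{\frac{3t}{4N}},\tag{2}$$
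$$\text{ordinary:}\quad y^{(l+1)}=\frac{\sigma_w}{\sqrt N}\tanh(W_{l+1}y^{(l)}),\qquad \sigma_w^2=1+\sqrt{\frac{3t}N}.\tag{3}$$
Network (3), with $y^{(0)}=x\in S$, is the usual multi-layer perceptron with weight variance $\sigma_w^2/N$. Both networks are exactly neutral on symmetric data.

**Theorem 5.1 (Neutral Tanh networks).** *Fix $p\in(0,2]$. All $o(1)$ terms refer to $N\to\infty$.*

*(a) The layer (2) satisfies*
$$\log M_p=\frac{p(t+p-1)+o(1)}{2N},\qquad \lambda=\frac{t-1+o(1)}{2N}.$$
*If $p<1$ and $N$ is large, some $t=1-p+o(1)$ gives $M_p=1$ exactly. Likewise, some $t=1+o(1)$ gives $\lambda=0$.*

*(b) For network (3), the upper and lower limits as $L\to\infty$ of $L^{-1}\log\mathbb E|J^{(L)}v|^p$ are both*
$$\frac{p(t+p-1)+o(1)}{2N}.$$
*For large $N$ the signal does not die out: $\sup_L\mathbb E|y^{(L)}|^{-4}<\infty$.*

The proof is in App. C. Part (a) shows that Thm. 4.1(b) fails for every $p<1$. It also gives $\log M_2=(1+t+o(1))/N$. Taking $t$ small shows that the constant $1$ in Thm. 4.1(c) is optimal, even among nonlinear layers.

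The value $t=1$ agrees with the zero-bias critical point predicted by Caesar (2026). As $N\to\infty$, the whole interval $0<t<1$ shrinks to $(\sigma_w^2,\sigma_b^2)=(1,0)$, where the MF signal vanishes. This is why the infinite-width phase diagram does not contain it.

| Nonlinear isotropic layer | $M_p\le1$ for some $p\ge1$ | $M_p\le1$ only for some $p<1$ |
|---|---|---|
| Not odd | Deep prejudice | Deep prejudice |
| Odd | Impossible | Two antipodal clusters, neutral on symmetric data |

*Table 1: Finite-width phases with a non-exploding gradient moment.*

## 6 Class information at the start of training

Let $\mu_+$ and $\mu_-$ be two class distributions on $S$ with different means. Define the *class signal*
$$s_L=\mathbb E\Big|\int y^{(L)}\,d(\mu_+-\mu_-)\Big|^2.$$
Up to a constant factor, this is the mean-square gradient of the balanced logistic loss with respect to a readout initialized at zero.

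**Proposition 6.1.** *(a) If $F$ is isotropic and not odd, and $\lambda<0$, then $s_L\to0$ exponentially.*

*(b) If $F$ is Gaussian and odd, and $\lambda<0$, then $\inf_Ls_L>0$. The same conclusion holds for network (3) when $0<t<1$ and $N$ is large.*

The proof is in App. D. Among Gaussian layers with $\lambda<0$, the odd ones are therefore exactly those that deliver a class signal to the readout at unlimited depth.

## 7 Conclusions and outlook

For nonlinear isotropic layers, a stable gradient moment of order at least one forces deep prejudice at every width $N\ge3$. Below order one, odd symmetry is the only exception, and Tanh networks realize it.

Several questions remain open. Thm. 3.1 does not cover $\lambda=0$, and its constants depend on the layer law, hence on the width. Our general theorems concern normalized layers, and without normalization we treat only network (3). Finally, all results concern initialization. They do not establish which network trains faster afterwards.

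# Supplementary Materials

## A The dichotomy between prejudice and symmetry

Write $x\sim x'$ when the angle between the images of $x$ and $x'$ tends to zero. This is a random equivalence relation. By isotropy,
$$\mathbb P(x\sim x')=h(\angle(x,x'))$$
for some function $h$ with $h(0)=1$.

**Lemma A.1 (Nearby inputs merge).** *For an isotropic layer, $\mathbb E\theta_1\le M_1\theta_0$. If $\lambda<0$, there are $p,\eta,\rho\in(0,1)$ such that $V(\theta)=\min(\theta,\eta)^p$ satisfies:*

1. *$V(\theta_l)$ is a supermartingale, and $\mathbb EV(\theta_1)\le\rho V(\theta_0)$ when $\theta_0\le\eta$;*
2. *$1-h(\theta)\le(\theta/\eta)^p$, and $h$ is continuous.*

*Proof.* For a uniformly random orthonormal pair $(x,v)$, let $A_s$ be the speed of $s\mapsto F(x\cos s+v\sin s)$. By isotropy we may realize $\theta_1$ using the endpoints of this arc, so that
$$\theta_1\le\int_0^{\theta_0}A_s\,ds.\tag{4}$$
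Each $A_s$ has the law of $A$, which proves the first claim.

Rotations act continuously on $L^1$, so $\mathbb E|A_s-A_0|\to0$ as $s\to0$. Hence, for $p\le1$,
$$\limsup_{\theta_0\to0}\mathbb E(\theta_1/\theta_0)^p\le M_p.$$
Since $(M_p-1)/p$ decreases to $\lambda<0$ as $p\downarrow0$, we can choose $p,\eta,\rho$ with $\mathbb E\theta_1^p\le\rho\theta_0^p$ for all $\theta_0\le\eta$. For $\theta_0>\eta$, the value $V(\theta_0)$ is already maximal. This proves 1.

Let $\tau$ be the first time that $\theta_l>\eta$. The process $\rho^{-(l\wedge\tau)}\theta_{l\wedge\tau}^p$ is a nonnegative supermartingale. Therefore $\mathbb P(\tau<\infty)\le(\theta_0/\eta)^p$, and $\theta_l\to0$ almost surely on $\{\tau=\infty\}$.

Finally, transitivity of $\sim$ shows that $1-h(\angle(\cdot,\cdot))$ satisfies the triangle inequality. Thus $|h(\theta)-h(\theta')|\le1-h(|\theta-\theta'|)$, which gives continuity. ∎

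**Lemma A.2.** *Let $D\ge0$ be a polynomial in $\cos\theta$ with $D(0)=0$. If $D(\angle(\cdot,\cdot))$ satisfies the triangle inequality, then $D\equiv0$.*

*Proof.* We have $D(\theta)=O(\theta^2)$. Dividing an arc into $m$ equal parts gives $D(\theta)\le mD(\theta/m)\to0$. ∎

**Proof of Theorem 3.1.**

*Step 1: a partition of unity.* This step adapts the clique-and-transversal argument for synchronizing permutation groups (see Araújo et al., 2017).

Call a subset of $S$ a *clique* if $h(\angle(x,x'))=0$ for any two distinct members. By Lemma A.1 the members are at least $\eta$ apart, so cliques have a finite maximum size $k$.

Among any $k+1$ given points, two are almost surely equivalent. Indeed, Lévy's zero-one law gives, for each pair,
$$h(\theta_l)=\mathbb P(x\sim x'\mid F_1,\dots,F_l)\longrightarrow\mathbf 1_{x\sim x'}\quad\text{almost surely}.$$
If no two of the points were equivalent, a subsequence of their images would converge, by compactness and continuity of $h$, to a clique of size $k+1$.

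Let $\{x_1,\dots,x_k\}$ be any clique of maximum size. Its members are almost surely inequivalent, so each given $x$ is almost surely equivalent to exactly one of them. Taking expectations,
$$\sum_{i=1}^kh(\angle(x,x_i))=1\qquad\text{for every }x\in S.\tag{5}$$
If $k=1$, this says $h\equiv1$. In Steps 2 and 3 we suppose $k\ge2$.

*Step 2: maximum cliques are antipodally symmetric.* Let $P_j$ be the Gegenbauer polynomials of $S$, normalized by $P_j(1)=1$. Laplace's formula states that
$$P_j(c)=\mathbb E\big(c+i\sqrt{1-c^2}\,u_1\big)^j,$$
where $u$ is a uniform unit vector of $\mathbb R^{N-1}$. Because $N\ge3$, we have $|u_1|<1$ almost surely. Hence $P_j(c)\to0$ as $j\to\infty$ for $|c|<1$, whereas $P_j(-1)=(-1)^j$.

The Funk–Hecke formula states that
$$\int_Sh(\angle(x,e))\,Y(x)\,dx=\hat h_j\,Y(e)$$
for every spherical harmonic $Y$ of degree $j$. Here $\hat h_j$ is a positive multiple of the coefficient of $P_j(\cos\theta)$ in the expansion of $h$. Integrating (5) against $Y(x)=P_j(x\cdot x_1)$ yields
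$$\hat h_j\sum_{i=1}^kP_j(x_i\cdot x_1)=0\qquad(j\ge1).\tag{6}$$

Suppose $-x_1$ is not in the clique. Then the sum in (6) tends to $1$, so $\hat h_j=0$ for all large $j$, and $h$ is a polynomial in $\cos\theta$. Lemma A.2, applied to $1-h$, gives $h\equiv1$. This contradicts $k\ge2$.

Since $x_1$ was arbitrary, every maximum clique is invariant under $x\mapsto-x$. In particular, $h(\pi)=0$.

*Step 3: there are exactly two clusters.* The sum in (6) now tends to $2$ along even $j$. Therefore
$$\tilde h(\theta)=h(\theta)+h(\pi-\theta)$$
is a polynomial in $\cos\theta$, with $\tilde h(0)=1$.

Let $B(x)$ be the set consisting of the equivalence classes of $x$ and $-x$. It has two elements almost surely. If $\angle(x,x')=\theta$, then $\mathbb E|B(x)\cap B(x')|=2\tilde h(\theta)$, so
$$\mathbb E|B(x)\,\triangle\,B(x')|=4(1-\tilde h(\theta)).$$
The size of a symmetric difference satisfies the triangle inequality. Lemma A.2 therefore gives $\tilde h\equiv1$. Grouping (5) into antipodal pairs shows that $k=2$.

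Every pair with $h=0$ is now a maximum clique, and so it is antipodal. Thus $h$ vanishes only at $\pi$. Starting from $\theta_0=\pi$, the identity $0=h(\pi)=\mathbb Eh(\theta_1)$ forces $\theta_1=\pi$ almost surely. Applying this to a countable dense set of inputs and using continuity, we see that $F$ is odd.

Conversely, an odd layer has $h(\pi)=0$, hence $k\ge2$. The identity $\tilde h\equiv1$ then says that almost surely $x'\sim x$ or $x'\sim-x$. This proves (ii).

*Step 4: the rate.* If $F$ is not odd, then $k=1$ and $h\equiv1$. The functions $u_m(\theta)=\mathbb E[V(\theta_m)\mid\theta_0=\theta]$ therefore decrease to zero. They are continuous, since $V(\angle(\cdot,\cdot))$ is a metric and so
$$|u_m(\theta)-u_m(\theta')|\le u_m(|\theta-\theta'|)\le V(|\theta-\theta'|).$$
By Dini's theorem, $u_m\le\rho\eta^p$ for some $m$. Together with Lemma A.1, this gives $u_m\le\rho V$ on all of $[0,\pi]$. Iterating, $u_{jm}\le\rho^jV$. Since $\theta\le CV(\theta)$, the mean angle decays exponentially. The remaining claims follow from (1) and the Borel–Cantelli lemma. ∎

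## B Gradient lower bounds

**Lemma B.1 (Rigidity).** *Let $F:S\to S$ be a continuous odd map that sends every great semicircle to a curve of length at most $\pi$. Then $F(x)=Bx/|Bx|$ for an invertible matrix $B$.*

*Proof.* The image of a semicircle joins antipodal points, so it is itself a great semicircle. By oddness, great circles are mapped onto great circles.

We show that $F$ is injective. Suppose $F(x)=F(x')=P$ with $x\ne x'$. Oddness excludes $x'=-x$. Work in a great two-dimensional sphere containing $x$ and $x'$.

For each unit tangent direction $u$ at $x$, the semicircle leaving $x$ in direction $u$ is mapped onto a semicircle leaving $P$ in some direction $\Gamma(u)$. For any point $z$ of the first semicircle with $F(z)\ne\pm P$, the vector $\Gamma(u)$ is the normalized projection of $F(z)$ onto $P^\perp$. Hence $\Gamma$ is continuous and $\Gamma(-u)=-\Gamma(u)$.

Suppose $u$ is not tangent to the great circle through $x$ and $x'$, and choose such a point $z$. The semicircle from $x'$ through $z$ is mapped onto the semicircle from $P$ through $F(z)$, which also has direction $\Gamma(u)$. Seen from $x$, its points near $z$ fill a neighbourhood of the direction $u$. Thus $\Gamma$ is constant near $u$.

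So $\Gamma$ is continuous on a circle and locally constant outside two points. It is therefore constant, which contradicts its oddness.

By invariance of domain, the injective map $F$ is also surjective. It induces a bijection of real projective space of dimension $N-1\ge2$ that sends lines onto lines. The fundamental theorem of projective geometry says that such a bijection is induced by an invertible matrix $B$. Hence $F(x)=\pm Bx/|Bx|$, and the sign is constant by continuity. ∎

**Proof of Theorem 4.1.**

*(a)* Suppose $M_p\le1$ for some $p>0$. We must show that $F$ is odd. If $\lambda<0$, this follows from Thm. 3.1.

Otherwise $A=1$ almost surely. By (4) and continuity, $F$ is then almost surely $1$-Lipschitz, so $\theta_l$ decreases to a limit $\theta_\infty$. The function
$$D(\theta)=\theta-\mathbb E[\theta_1\mid\theta_0=\theta]$$
is nonnegative and continuous, and $\sum_l\mathbb ED(\theta_l)\le\pi$. Hence $D(\theta_\infty)=0$ almost surely.

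Since deep prejudice fails, $D(\theta)=0$ for some $\theta>0$. By continuity, almost surely $F$ preserves the distance of every pair at angle $\theta$. Being $1$-Lipschitz, it maps each arc of length $\theta$ isometrically onto an arc. It therefore maps great circles to unit-speed geodesics and preserves all distances. So $F$ is an orthogonal map, and in particular it is odd.

*(b)* Suppose $M_p\le1$ for some $p\ge1$. Then $M_1\le1$, and $F$ is odd by (a). Inequality (4) at $\theta_0=\pi$ reads
$$\pi\le\int_0^\pi A_s\,ds,$$
and the right side has mean $\pi M_1\le\pi$. So almost surely, almost every semicircle has an image of length $\pi$. Length is lower semicontinuous, so every semicircle has an image of length at most $\pi$. Lemma B.1 shows that $F$ is linear.

*(c)* Here $A=|D\Phi(\zeta)\xi|$, where $\zeta=Wx$ and $\xi=Wv$ are independent standard Gaussian vectors.

If $F$ is not odd, then $\lambda\ge0$ by Thm. 3.1. Write $A=|\xi|A'$, where $A'$ is independent of $|\xi|$. The digamma function is at most $\log s-1/(2s)$ at $s>0$, so $\mathbb E\log|\xi|^2\le\log N-1/N$. By Jensen's inequality,
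$$M_2=N\,\mathbb EA'^2\ge N\exp\big(2\lambda-\mathbb E\log|\xi|^2\big)\ge e^{1/N}.$$

If $F$ is odd, then $\Phi$ is odd almost everywhere. On almost every sphere centred at the origin it has mean zero and unit norm. The first nonzero Laplace eigenvalue on the sphere of radius $r$ is $(N-1)/r^2$. The Poincaré inequality on each sphere gives
$$M_2=\mathbb E\|D\Phi(\zeta)\|_{\mathrm F}^2\ge(N-1)\,\mathbb E|\zeta|^{-2}=\frac{N-1}{N-2}\ge e^{1/N}.\qquad∎$$

## C Explicit calculations for Tanh

### C.1 A finite-width expansion

Let $\zeta,\xi$ be independent standard Gaussian vectors. For $q\in[0,2]$, set
$$\psi_i=\frac{\tanh(\sqrt q\,\zeta_i)}{\sqrt q},\qquad d_i=\tanh'(\sqrt q\,\zeta_i),\qquad Y=\frac{|\psi|^2}N,$$
with $\psi=\zeta$ at $q=0$. Products with $d$ are taken coordinatewise, and $\Pi$ is the projection onto $\psi^\perp$.

Let $T$ be the Gram matrix of $(\psi,d\zeta,d\xi)$ divided by $N$, and let $\bar T=\mathbb ET$. The matrix $T$ is an average of $N$ independent terms whose moments are bounded uniformly in $q$. Its covariance is $\Sigma(q)/N$ with $\Sigma$ continuous, and $\mathbb E|T-\bar T|^m=O(N^{-m/2})$ for each $m$.

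We also have $\psi_i^2\ge\frac12\tanh^2(\sqrt2\zeta_i)$. The arithmetic–geometric mean inequality therefore gives
$$\mathbb EY^{-m}\le\big(\mathbb E|\psi_1|^{-2/3}\big)^{3m}\le C_m\qquad(N\ge3m).$$

**Lemma C.1.** *Suppose that $G$ and its first three derivatives are bounded on a ball of fixed radius around $\bar T$, and that $\mathbb EG(T)^2$ grows at most polynomially in $N$. Then*
$$\mathbb EG(T)=G(\bar T)+\frac{b(G)}N+O(N^{-3/2}),\qquad b(G)=\tfrac12\operatorname{tr}\big(\Sigma(q)\nabla^2G(\bar T)\big).$$
*The error is uniform over families that obey the same bounds.*

*Proof.* Apply Taylor's formula inside the ball. The probability of leaving it decays faster than any power of $N$, so Cauchy–Schwarz controls the contribution from outside. ∎

Expanding $\tanh$ at zero gives
$$\bar Y(q):=\mathbb E\psi_1^2=1-2q+\tfrac{17}3q^2+O(q^3),\qquad\mathbb Ed_1^2=1-2q+7q^2+O(q^3).$$
Hence
$$\chi(q):=\mathbb Ed_1^2/\bar Y(q)=1+\tfrac43q^2+O(q^3).\tag{7}$$
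The Gaussian Poincaré inequality gives $\chi(q)\ge1$ for all $q$.

### C.2 The normalized network

**Proof of Theorem 5.1(a).** Put $X=|d\xi|^2/N$ and $U=\psi\cdot d\xi/N$. Differentiating (2),
$$A^2=\frac{|\Pi d\xi|^2}{|\psi|^2}=\frac XY-\frac{U^2}{Y^2}.\tag{8}$$
At $\bar T$ this equals $\chi(q)$.

The positive moments of $A$ are bounded. Given $\zeta$, the quantity $|\Pi d\xi|^2$ is at least $\min_id_i^2$ times a chi-square variable with $N-1$ degrees of freedom, so $\mathbb EA^{-2}=O(N)$. Lemma C.1 thus applies to $A^p$ and to $\log A$.

At $q=0$, the variables $X,Y,U$ are uncorrelated, with means $1,1,0$ and variances $2/N,2/N,1/N$. Consequently,
$$b(A^p)=\tfrac p2\big(\tfrac p2-1\big)+\tfrac p2\big(\tfrac p2+1\big)-\tfrac p2=\tfrac{p(p-1)}2,\qquad b(\log A)=-\tfrac12.$$
Both coefficients are continuous in $q$. For $q^2=3t/(4N)$, Eq. (7) gives $\log\chi(q)=(t+o(1))/N$, which proves the two expansions.

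For fixed large $N$, both $M_p$ and $\lambda$ are continuous in $q$, by the same moment bounds. The intermediate value theorem gives the exact critical points. ∎

### C.3 The ordinary network

**Proof of Theorem 5.1(b).** Take $N$ large enough that $\sigma_w^2\le2$. Then $q=|y|^2\le2$ at every layer.

*Step 1: one layer.* Write a tangent vector at $y$ as $v=\alpha y+\beta|y|e$, with $\beta\ge0$ and $e\perp y$ a unit vector. One layer acts by
$$q'=\sigma_w^2qY,\qquad\alpha'=\frac{\psi\cdot d(\alpha\zeta+\beta\xi)}{|\psi|^2},\qquad\beta'=\frac{|\Pi d(\alpha\zeta+\beta\xi)|}{|\psi|}.$$
These are functions of $T$. A bar denotes their value at $\bar T$.

The derivative of $\bar Y$ is strictly negative on $[0,2]$. So $\sigma_w^2\bar Y(q_*)=1$ has a unique solution, and
$$q_*^2=\frac{3t+o(1)}{4N}.$$
Since $q\bar Y(q)$ is increasing, $\bar q'$ lies between $q$ and $q_*$. Moreover, $|\log(\bar q'/q)|$ is comparable to $|q-q_*|$, with absolute constants.

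*Step 2: a weighted norm.* We use parameters $\delta\in(0,1)$, $K>0$ and $\eta\in(0,1)$, chosen in this order and all before $N$. Define
$$R^2=\beta^2+\delta\alpha^2,\qquad\ell=\log\frac q{q_*},\qquad H(\ell)=\frac{\sqrt{1+\delta^2\ell^2}}\delta,\qquad w(q)=e^{H(\ell)+Kq}.$$
Normalize $R=1$ and put $\omega=\delta\alpha^2\in[0,1]$.

Expansion of $\tanh$ gives $\bar\alpha'=\alpha(1-2q+O(q^2))$ and $\bar\beta'^2=\beta^2\chi(q)+\alpha^2O(q^2)$. Therefore
$$\log\bar R'^2\le\chi(q)-1-4\omega q+C_\delta\,\omega q^2\le C'_\delta q^2.\tag{9}$$
Also, $\bar R'$ is bounded away from zero, because $\chi\ge1$ and $\mathbb E[\psi_1d_1\zeta_1]>0$ on $[0,2]$.

Next, set $\Delta=\log(w(\bar q')/w(q))$. We claim that
$$\Delta\le\begin{cases}CK\eta\,q_*^2,&|\ell|\le\eta,\\[2pt]-c_{\delta,\eta}\,q_*-cKq^2+CKq_*^2,&|\ell|>\eta.\end{cases}\tag{10}$$
The mean step moves $\ell$ towards zero, so it decreases $H$. If $|\ell|\le\eta$, then $\bar q'-q\le C\eta q_*^2$, which gives the first line. If $|\ell|>\eta$, the decrease of $H$ is at least
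$$\tfrac12H'(\eta/2)\,|\log(\bar q'/q)|\ge c_{\delta,\eta}\,q_*.$$
Treating $q\ge2q_*$ and $q<2q_*$ separately gives $\bar q'-q\le-cq^2+Cq_*^2$. This proves the second line.

We now fix $K$ so that $cK\ge C'_\delta$.

*Step 3: the upper bound.* Let $r=p(t+p-1)/2$ and $\varepsilon>0$. Lemma C.1 applies uniformly to $G=R'^pw(q')/w(q)$. Indeed, $H$ has bounded derivatives with $|H'|\le1$, we have $q'\le2$, and $R'^2\le C_\delta(|\zeta|^2+|\xi|^2)/(NY)$.

If $|\ell|>\eta$, or if $|\ell|\le\eta<\omega$, then (9) and (10) give
$$\mathbb EG\le1-c'q_*+O(1/N)$$
with $c'>0$ independent of $N$. Here $q_*$ is of order $N^{-1/2}$, so the negative term dominates.

If $|\ell|\le\eta$ and $\omega\le\eta$, then (7), (9) and (10) give
$$\log G(\bar T)\le\frac{pt/2+O_\delta(\eta)+o(1)}N.$$
The coefficient $b(G)$ is continuous in $(q,\sigma_w,\ell,\alpha)$. At $(0,1,0,0)$,
$$G=\Big(\frac XY-(1-\delta)\frac{U^2}{Y^2}\Big)^{p/2}e^{H(\log Y)-H(0)},\qquad b(G)=\frac{p(p-1)}2+\frac{p\delta}2+\delta.$$

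Choose $\delta$ small, then $\eta$ small, then $N$ large. In every state we obtain
$$\mathbb E[R'^pw(q')]\le e^{(r+\varepsilon)/N}R^pw(q).\tag{11}$$
Since $|v|^2\le2R^2/\delta$ and $w\ge1$, iteration proves the upper bound on the growth rate.

*Step 4: the lower bound.* Anderson's inequality states that translating a centred Gaussian vector makes its norm stochastically larger. Applied given $\zeta$, it shows that
$$\mathbb E[\beta'^p\mid\zeta]\ge\beta^p\,\mathbb E[A^p\mid\zeta],$$
with $A$ as in (8). Note that $q'$ is a function of $\zeta$.

Apply Lemma C.1 to $G=A^pw(q)/w(q')$, for which $\log G(\bar T)=\frac p2\log\chi(q)-\Delta$. If $|\ell|>\eta$, this is at least $c_{\delta,\eta}q_*-O(1/N)$. If $|\ell|\le\eta$, it is at least $(pt/2-O_\delta(\eta)-o(1))/N$, and the coefficient at $(q,\sigma_w,\ell)=(0,1,0)$ is $p(p-1)/2-\delta$. With the same order of choices,
$$\mathbb E[\beta'^p/w(q')]\ge e^{(r-\varepsilon)/N}\beta^p/w(q).$$

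Because $H(\ell)\ge|\ell|$, we have $1/w(q)\le q/q_*\le C_Nq^{p/2}$, and so $\beta^p/w(q)\le C_N|v|^p$. Iterating from $q=\beta=1$ proves the lower bound.

*Step 5: survival of the signal.* Lemma C.1 gives
$$\mathbb Eq'^{-2}=q^{-2}\sigma_w^{-4}\big(\bar Y(q)^{-2}+O(1/N)\big).$$
For large $N$ this is at most $(1-cq_*)q^{-2}$ when $q\le q_*/2$, and at most $C_N$ otherwise. Hence $\sup_l\mathbb Eq_l^{-2}<\infty$. ∎

## D Persistence of the class signal

**Proof of Proposition 6.1.** Put $\nu=\mu_+-\mu_-$. Part (a) follows from Thm. 3.1 and the bound
$$\Big|\int y^{(L)}d\nu\Big|\le\min\Big(2,\iint\theta_L\,d\mu_+d\mu_-\Big).$$

*Reduction of (b) to equicontinuity.* In both cases $y^{(L)}(x)$ is a bounded odd function of $W_1x$, and this function is independent of $W_1$. Expanding it in Hermite polynomials gives
$$K_L(x\cdot x'):=\mathbb E\big[y^{(L)}(x)\cdot y^{(L)}(x')\big]=\sum_{j\text{ odd}}a_{j,L}(x\cdot x')^j,\qquad a_{j,L}\ge0.$$
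We claim that there are $a>0$ and $c_0\in(0,1)$ such that, for all $L$,
$$K_L(1)\ge4a,\qquad K_L(1)-K_L(c_0)\le a.\tag{12}$$

Given (12), choose $j_0$ with $c_0^{j_0}\le1/2$. Then $\sum_{j>j_0}a_{j,L}\le2a$, so $\sum_{j\le j_0}a_{j,L}\ge2a$. For odd $j$, contracting $(j-1)/2$ pairs of tensor indices shows that
$$\Big|\int x\,d\nu\Big|^2\le N^{(j-1)/2}\Big|\int x^{\otimes j}d\nu\Big|^2.$$
It follows that
$$s_L=\sum_ja_{j,L}\Big|\int x^{\otimes j}d\nu\Big|^2\ge2aN^{-j_0/2}\Big|\int x\,d\nu\Big|^2>0.$$

*Normalized layers.* Here $K_L(1)=1$, and Lemma A.1 gives $1-K_L(\cos\theta_0)\le\mathbb E\theta_L\le CV(\theta_0)$. This proves (12).

*The ordinary network.* The first inequality in (12) follows from Step 5 of App. C.3. For the second, we use the standard local stable-manifold estimate (cf. Ruelle, 1979), which we spell out.

Fix $x$ and $p\in(0,1-t)$. Let $J_{l,L}$ be the Jacobian from layer $l$ to layer $L$ along the trajectory of $x$. A unit vector has $R\le q^{-1/2}$, and $w(q)\le C_N/q$. Applying (11) to a basis and using $\sup_l\mathbb Eq_l^{-2}<\infty$, we find $\kappa>0$ with
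$$\mathbb E\|J_{l,L}\|^p\le Ce^{-2\kappa p(L-l)}.$$
Multiply by $e^{p\kappa(L-l)-p\kappa l/2}$ and sum over $l\le L$. The sum is finite. Together with the Gaussian tails of the weights, this gives an almost surely finite $\Xi\ge1$ such that
$$\|J_{l,L}\|\le\Xi e^{-\kappa(L-l)+\kappa l/2},\qquad\|W_{l+1}\|^2\le\Xi e^{\kappa l/4}\qquad\text{for all }l\le L.$$

Let $e_l=y^{(l)}(x')-y^{(l)}(x)$. Taylor's formula at each layer gives
$$e_L=J_{0,L}e_0+\sum_{l<L}J_{l+1,L}\,r_l,\qquad|r_l|\le\|W_{l+1}\|^2|e_l|^2.$$
If $|e_l|\le2\Xi e^{-\kappa l}|e_0|$ for all $l<L$, the sum has norm at most
$$4\Xi^4e^{3\kappa/2}e^{-\kappa L}|e_0|^2\sum_{l\ge0}e^{-\kappa l/4}.$$
This is at most $\Xi e^{-\kappa L}|e_0|$ once $|e_0|$ is below a random threshold independent of $L$. By induction, $|e_L|\le2\Xi e^{-\kappa L}|e_0|$ for all $L$ for such $x'$.

Thus $\sup_L|e_L|\to0$ almost surely as $x'\to x$. Since $\mathbb E|e_L|^2=2\big(K_L(1)-K_L(x\cdot x')\big)$, bounded convergence proves (12). ∎
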